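# The Sharp Feasibility Threshold of Weighted Subset Selection at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Subset Selection builds a strictly optimal frequency estimator under local differential privacy. It draws random $k$-subsets of a dictionary of size $d$ and solves a linear program for their weights. This paper determines how many uniform draws are needed. For every $2\le k\le d/2$, the program becomes feasible after $(1+o(1))\,d^2\max\{1,\frac{2\ln d}{k(k-1)}\}$ draws. When $k(k-1)\le(2-\eta)\ln d$, it becomes feasible, with high probability, at the very draw that covers the last pair of values. The cause of infeasibility therefore changes from geometric to combinatorial at $k=\sqrt{2\ln d}$. The result gives an asymptotically optimal stopping rule for the algorithm.

## 1 Introduction

Under local differential privacy (LDP), each client randomizes its value before reporting it. Subset Selection [2, 3] reports a $k$-subset of the dictionary $[d]$, with $k\approx d/(e^\epsilon+1)$. It has the smallest $\mathcal L_2$ loss among unbiased frequency estimators [1], but it uses $\binom dk$ responses.

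Pan [1] proposed Weighted Subset Selection (WSS), which has the same loss with at most $\binom d2+1$ responses. It samples candidate subsets, looks for nonnegative weights that cover all pairs of values equally, and restarts if there are none. Pan reports that $d^2$ candidates usually suffice under a balancing heuristic, and gives no bound on the success probability.

This paper asks when the linear program becomes feasible. Draw the candidates independently and uniformly. Let $T$ be the first time at which the program is feasible, and let $T_{\rm cov}\le T$ be the first time at which every pair lies in some candidate.

**Proposition 1.** *Let $d\to\infty$, with any $2\le k=k(d)\le d/2$. With probability tending to one,*
$$T=(1+o(1))\,d^2\max\Big\{1,\ \frac{2\ln d}{k(k-1)}\Big\}.$$
*If $k(k-1)\le(2-\eta)\ln d$ for a fixed $\eta>0$, then $\Pr(T=T_{\rm cov})\to1$.*

Thus $d^2$ is the threshold for uniform sampling up to $\epsilon\approx\ln d-\frac12\ln(2\ln d)$. Beyond that level it is too small.

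The upper bound is the main task. Infeasibility is certified by a quadratic function that has negative mean but is nonnegative on all candidates. We split such a function into a flat part and spikes attached to single values or pairs. A Gaussian comparison handles the flat part. The spikes, which matter when $k=o(d)$, require most of the new work: we show that they can cancel neither the flat part nor one another. Section 3 contains the proof, and Section 4 turns it into a stopping rule.

### 1.1 Previous Work

Block designs yield optimal LDP estimators [4], and Gentle [5] studies the converse. Neither work considers random candidates.

Feasibility means that the origin lies in the convex hull of random vectors of dimension $D=\binom d2-1$. For centrally symmetric distributions in general position, Wendel [6] found the threshold $2D$. Wagner and Welzl [7] showed that no continuous distribution does better. Our vectors are discrete and asymmetric. For arbitrary distributions, Hayakawa, Lyons and Oberhauser [8] bound the median threshold by $\lceil3D/\alpha\rceil$, where $\alpha$ is the Tukey depth; see also [9]. Here $\alpha\le k^2/d^2$, so this bound has order at least $d^4/k^2$. Talagrand's $L^1$ sampling method [10] gives order $d^2\ln d$. These bounds determine neither the constant nor the crossover.

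For fixed $k$, a solution is a fractional Steiner system. For $k=3$ and admissible $d$, the order $d^2\ln d$ follows from the threshold for Steiner triple systems [11, 12]. As far as I recall, the fractional hitting-time statement for $k=3$ was conjectured by Simkin [13].

The closest work in method concerns ellipsoid fitting [14–16]. From it we borrow the plan of treating an approximate problem by Gaussian comparison and the non-Gaussian directions separately. The comparison uses Lindeberg replacement, as in [17, 18]. The splitting in Lemma 3.3 adapts moment estimates for U-statistics [19, 20] to subsets of fixed size.

## 2 Background

### 2.1 Weighted Subset Selection

Let $B,B_1,B_2,\dots$ be independent uniform $k$-subsets of $[d]$. Put
$$p=\frac kd,\qquad \pi=\frac{k(k-1)}{d(d-1)},\qquad\lambda=\ln d,$$
so that $p^2/2\le\pi\le p^2$. After rescaling, the WSS program on $n$ candidates is
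$$w_j\ge0,\qquad\sum_{j\le n:\ e\subset B_j}w_j=\pi\quad\text{for every pair }e.\tag{1}$$
We call a solution a *design*. Its weights sum to one. A client holding $x$ reports $j$ with probability proportional to $w_je^{\epsilon\mathbf 1[x\in B_j]}$. With the optimal $k$, this mechanism attains the minimum loss [1].

### 2.2 Quadratic Test Functions

Write $x_i=\mathbf 1[i\in B]$ and $x_e=x_ix_j$ for $e=\{i,j\}$. The functions $x_e$ are linearly independent [21], and their span $\mathcal F$ contains every polynomial of degree at most two. The *coefficients* of $f=\sum a_ex_e$ are the numbers $a_e$. Let $Pf=\mathbb Ef(B)$ and $f_-=\max(-f,0)$. The norms $\|f\|_1$ and $\|f\|_2$ refer to the uniform distribution.

Let $\mathcal F_0$ be the mean-zero subspace, of dimension $D$. Define $v(B)\in\mathcal F_0$ by $\langle f,v(B)\rangle=f(B)$ for $f\in\mathcal F_0$. Then $\mathbb Evv^{\mathsf T}=I$, and $\|v\|^2=D$ by symmetry. Designs are exactly the probability vectors $w$ with $\sum w_jv(B_j)=0$.

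### 2.3 Conventions

"Whp" means with probability tending to one. Fix $\eta\in(0,1)$ and set
$$m=\big\lceil\max\{(1+\eta)d^2,\ 1.9\lambda/\pi\}\big\rceil,\qquad\mu=m\pi,\qquad P_mf=\frac1m\sum_{j\le m}f(B_j).$$
Since $\mu\ge\max\{k(k-1),1.9\lambda\}$, we have $\mu/k\to\infty$.

The *degree* of a pair is the number of the first $m$ candidates that contain it. A pair is *rare* if its degree is below $\mu/100$. By Chernoff's bound, whp all degrees are at most $4\mu$. Each value then lies in at most $4mp$ of these candidates.

By passing to subsequences, we assume that $m/D$ has a limit in $(2,\infty]$, that $k$ is bounded or tends to infinity, and that $k\le\lambda$ holds always or never. Constants $c,C$ may depend on $\eta$ and on the limit of $m/D$.

We use symmetrization and contraction [22] in the following form. For independent $X_j$, independent uniform signs $\sigma_j$, a 1-Lipschitz $\varphi$ and any deterministic offset $b$,
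$$\mathbb E\sup_g\Big[\sum_j\big(\varphi(g(X_j))-\mathbb E\varphi(g(X_j))\big)+b(g)\Big]\le\mathbb E\sup_g\Big[2\sum_j\sigma_jg(X_j)+b(g)\Big].\tag{2}$$

## 3 Sharp Threshold for Feasibility

### 3.1 Two Obstructions

**Lemma 3.1.** *Whp $T_{\rm cov}\le(2+o(1))\lambda/\pi$. If $k\le\lambda$, then whp $T_{\rm cov}=(2+o(1))\lambda/\pi$.*

*Proof.* After $n$ draws, the expected number of uncovered pairs is $\binom d2(1-\pi)^n$, which gives the upper bound. Two given pairs are both uncovered with probability at most $(1-2\pi+\pi p)^n$. For $k\le\lambda$ and $n\le2\lambda/\pi$, this is $(1+o(1))(1-\pi)^{2n}$. Chebyshev's inequality gives the lower bound. ∎

**Theorem 3.1.** *Whp $T>(1-\eta)d^2$.*

Appendix A contains the proof. The Wagner–Welzl inequality excludes designs of nearly full rank, and an exchangeability argument excludes the others.

### 3.2 Flat Test Functions

**Theorem 3.2.** *Whp, every $g\in\mathcal F$ satisfies*
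$$Pg_-\le C\big(P_mg_-+(Pg)_+\big)+o(1)\|g\|_2 .$$

The next lemma says that a function of bounded $L^2$ norm cannot concentrate on a few candidates.

**Lemma 3.2.** *For every $\delta>0$ there is $\gamma>0$, independent of $d$ and $k$, such that*
$$\mathbb E\sup\Big\{\frac1m\sum_{j\in S}|g(B_j)|:\ g\in\mathcal F,\ \|g\|_2\le1,\ S\subset[m],\ |S|\le\gamma m\Big\}\le\delta .$$

Both statements are proved in Appendix B.

### 3.3 Spikes

The error term in Theorem 3.2 can dominate, because $\|f\|_2/\|f\|_1$ can have order $d/k$. The following decomposition isolates the cause.

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. Every $f=\sum a_ex_e$ with $\|f\|_1\le1$ can be written as*
$$f=f_0+\sum_ix_i\ell_i+\sum_ec_ex_e,$$
*where $\|f_0\|_2\le C_0$, the $\ell_i$ are affine, and some numbers $t_i\ge0$ satisfy:*

- *(a) $\mathbb E[\ell_i^2\mid i\in B]\le C_0t_i^2$, $\ p\sum_j|c_{ij}|\le t_i$, and $p\sum_it_i\le C_0$. In particular, $\pi\sum|c_e|\le C_0$.*
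- *(b) Give $x_i\ell_i$ the height $t_i$, and give $c_{ij}x_ix_j$ the height $\max(|c_{ij}|,t_i,t_j)$. For $H\ge1$, the sum of $f_0$ and all terms of height at most $H$ has $L^2$ norm at most $C_0\sqrt H$.*
- *(c) If $a_{ij}=0$, then $|c_{ij}|\le3+t_i+t_j$.*
- *(d) $\pi\sum|a_e|\le C_0k$.*

Let $\mathcal S$ be the class of functions $\sum x_i\ell_i+\sum c_ex_e$ that satisfy (a) for some $t_i$. When $k\le\lambda$, we also require $|c_{ij}|\le e^{\sqrt\lambda}(1+t_i+t_j)$. The class is closed under deleting terms.

**Lemma 3.4.** *For any deterministic 1-Lipschitz $\varphi$, possibly depending on $d$, whp $\sup_{h\in\mathcal S}|P_m\varphi(h)-P\varphi(h)|=o(1)$.*

The pair terms excluded from $\mathcal S$ form a sparse graph, and they are controlled by counting. For a graph $F$ on $[d]$, let $N_F(B)$ be the number of its edges inside $B$.

**Lemma 3.5.** *Let $k\le\lambda$. Whp both of the following hold.*

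- *(a) Every graph $F$ of maximum degree at most $d/\lambda^{20}$ satisfies $\sum_{j\le m}(N_F(B_j)-1)_+\le o(\mu)|F|$.*
- *(b) For every graph $F$ and every $U\subset[d]$ with $|U|\le d/\lambda^{20}$, at most $10(|F|+|U|^2)$ of the first $m$ candidates contain both an edge $e\in F$ and a point of $U\setminus e$.*

Appendix C proves these three lemmas.

### 3.4 All Test Functions

**Theorem 3.3.** *There is $c>0$ such that, whp, $P_mf_-\ge c\|f\|_1$ for every $f\in\mathcal F$ that has $Pf\le0$ and zero coefficients on all rare pairs.*

*Proof.* Fix a small $\delta$ with $1/\delta$ an integer. Implied constants below do not depend on $\delta$. Let $\delta'>0$ be arbitrary. By Lemma 3.2 and Markov's inequality, there are constants $1=H_0<H_1<\dots<H_{1/\delta}$ such that, with probability at least $1-\delta'$, for every $r<1/\delta$,
$$\frac1m\sum_{j\in S}|g(B_j)|\le\delta\quad\text{whenever }\|g\|_2\le C_0\sqrt{H_r}\text{ and }|S|\le\frac{8C_0m}{H_{r+1}}.\tag{3}$$
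Assume (3) and the high-probability events above.

Suppose that $\|f\|_1=1$ and $P_mf_-\le\delta$, and decompose $f$ by Lemma 3.3. We show that $Pf_-=O(\delta)$. Since $Pf\le0$ forces $Pf_-\ge\frac12$, this is impossible for small $\delta$. As $\delta'$ is arbitrary, the theorem follows with $c=\delta$. We use the elementary inequality
$$s_-+t_-\le(s+t)_-+\min(|s|,|t|).\tag{4}$$

*Step 1: the largest pair terms.* We write $f=f'+z$ with
$$f'-f_0\in\mathcal S,\qquad P_mf'_-=O(\delta),\qquad Pz_-=O(\delta).\tag{5}$$
If $k>\lambda$, take $z=0$.

Otherwise, put $\Lambda_r=\lambda^{10\cdot8^r}$ and call $|c_{ij}|/(1+t_i+t_j)$ the *ratio* of a pair. For some $r<1/\delta$, the set $F'$ of pairs with ratio in $(\Lambda_r,\Lambda_{r+1}]$ has $\pi\sum_{F'}|c_e|=O(\delta)$. Write $\Lambda=\Lambda_r$, and let $F$ be the set of pairs with ratio above $\Lambda^8$. By Lemma 3.3(a), $F$ has maximum degree at most $1/(p\Lambda^8)$. By Lemma 3.3(c), it contains no rare pair. Define
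$$z=\sum_{e\in F}c_ex_e,\qquad\bar z=\sum_{e\in F}|c_e|x_e,\qquad z^*=\max_{e\in F}|c_e|x_e,\qquad F_\tau=\{e\in F:|c_e|>\tau\}.$$
With $f'=f-z$, we have $f'-f_0\in\mathcal S$ for large $d$. Since $\bar z-z^*=\int_0^\infty(N_{F_\tau}-1)_+\,d\tau$, Lemma 3.5(a) gives $P_m(\bar z-z^*)=o(1)$.

Next we bound $P_m\min(z^*,|f'|)$. Pointwise, $|f'|\le|f_0|+\xi+w$, where
$$\xi=\sum_i(|x_i\ell_i|-\lambda t_i)_++\sum_{e\in F'}|c_e|x_e,\qquad w(B)=\Lambda^2\max_{l\in B}(1+t_l).$$

- Only $o(m)$ candidates have $z^*>0$, so (3) gives $P_m\min(z^*,|f_0|)\le\delta$.
- For $t_i>0$, apply Lemma 3.4 to $h=x_i\ell_i/(pt_i)\in\mathcal S$ with $\varphi(s)=(|s|-\lambda/p)_+$. Here $P\varphi(h)\le C_0/\lambda$. Multiplying by $pt_i$ and summing shows that the first sum in $\xi$ has empirical mean $o(1)$. The degree bound handles the second sum, so $P_m\xi=O(\delta)$.
- Suppose that $z^*(B_j)>\tau$ and $w(B_j)>\tau$. Then $B_j$ contains some $e\in F_\tau$ and some $l\in U_\tau=\{l:\Lambda^2(1+t_l)>\tau\}$. If $l\in e$ or $\tau\le\Lambda^6$, then $\tau\le|c_e|/\Lambda^2$. Otherwise $|U_\tau|\le C\Lambda^2d/\tau$, and Lemma 3.5(b) applies. Integrating over $\tau$ gives
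$$mP_m\min(z^*,w)\le\Big(\frac{4\mu}{\Lambda^2}+10\Big)\sum_F|c_e|+\frac{Cd^2}{\Lambda^2}=o(m).$$

Hence $P_m\min(z^*,|f'|)=O(\delta)$. Applying (4) to $f'$ and the term of $z$ of largest modulus gives
$$f'_-+\sum_{e\in F}(c_e)_-x_e\le f_-+2(\bar z-z^*)+\min(z^*,|f'|).$$
The right side has empirical mean $O(\delta)$. Every $e\in F$ has $P_mx_e\ge\pi/100$, so (5) follows.

*Step 2: the remaining terms.* Give the terms of $f'-f_0$ the masses $pt_i$ and $\pi|c_e|$, which total $O(1)$. For some $r<1/\delta$, the terms with height in $(H_r,H_{r+1}]$ have total mass $O(\delta)$. Write $f'=g+\zeta+h$, where $\zeta$ collects these terms and $h$ collects the higher ones.

For large $d$, every term of $z$ is higher than $H_r$, so $\|g\|_2\le C_0\sqrt{H_r}$. We have $P|\zeta|=O(\delta)$, and hence $P_m|\zeta|=O(\delta)$ by Lemma 3.4. By the degree bounds, $h$ is nonzero on at most $8C_0m/H_{r+1}$ candidates. Now (3), (4) and (5) give
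$$P_mg_-+P_mh_-=O(\delta).$$
Lemma 3.4 yields $Ph_-=O(\delta)$. Therefore $Pg=Pf-P\zeta-Ph-Pz\le O(\delta)$, and Theorem 3.2 gives $Pg_-=O(\delta)$. Finally,
$$Pf_-\le Pg_-+P|\zeta|+Ph_-+Pz_-=O(\delta).\qquad∎$$

### 3.5 Rare Pairs

**Theorem 3.4.** *Whp $T\le\max(m,T_{\rm cov})$.*

*Proof.* If $k>\lambda$, then whp no pair is rare. By Farkas' lemma, infeasibility at time $m$ would give $f$ with $Pf<0$ and $P_mf_-=0$, contrary to Theorem 3.3.

Let $k\le\lambda$ and $M=\max(m,\lceil3\lambda/\pi\rceil)$. Consider the first $M$ candidates. Whp they cover every pair at least once and at most $\lambda^3$ times. Call two pairs *adjacent* if one of these candidates contains both. Two further properties hold whp.

*(i) For every pair $e$ and every $j\le M$, at most four other candidates contain both $e$ and a point of $B_j\setminus e$.* The failure probability is at most $d^2M(Mkp^3)^5=d^{-1+o(1)}$.

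*(ii) Distinct rare pairs are at distance more than four.* Fix $e_1\ne e_2$. Reveal the set $I$ of indices whose candidates contain $e_2$, together with all other candidates. If both pairs are rare, then at most $\mu/50$ of the first $m$ candidates contain either of them. This count is determined by the revealed data, and it is binomial with mean at least $(2-p)\mu$. It is that small with probability at most $e^{-1.8\mu}\le d^{-3.4}$.

Let $X$ be the union of the pairs within distance three of $e_1$ through revealed candidates. The bound $\lambda^3$ on coverage lets us restrict to $|X|\le\lambda^{16}$ and $|I|\le\lambda^3$. If $e_1$ and $e_2$ are within distance four, some $B_j$ with $j\in I$ meets $X\setminus e_2$. The sets $B_j\setminus e_2$ are still uniform, so this has conditional probability at most $|X||I|p=d^{-1+o(1)}$. Summing over at most $d^4$ choices of $(e_1,e_2)$ proves (ii).

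For each rare pair, reserve the first candidate that contains it, and give that candidate weight $\pi$. By (ii), reserved candidates share no pair. They therefore satisfy (1) on the set $\Gamma$ of pairs that they contain. From the first $m$ candidates, discard all those containing a pair of $\Gamma$. By (ii), a pair outside $\Gamma$ loses candidates on account of at most one reserved candidate. By (i), it loses at most four.

Suppose that the retained candidates cannot satisfy (1) outside $\Gamma$. Farkas' lemma gives $f=\sum_{e\notin\Gamma}a_ex_e$ that has $Pf<0$ and is nonnegative on them. By Lemma 3.3(d),
$$P_mf_-\le\frac4m\sum|a_e|\le\frac{4C_0k}\mu\|f\|_1=o(1)\|f\|_1 .$$
All rare pairs lie in $\Gamma$, so this contradicts Theorem 3.3. ∎

*Proof of Proposition 1.* For every fixed $\eta$, whp
$$\max\{(1-\eta)d^2,\ T_{\rm cov}\}\le T\le\max\{m,\ T_{\rm cov}\}.$$
With Lemma 3.1, this gives the asymptotic formula. If $k(k-1)\le(2-\eta)\lambda$, define $m$ with $\eta/3$ in place of $\eta$. Then whp $m\le T_{\rm cov}$, so $T=T_{\rm cov}$. ∎

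## 4 Choosing the Number of Candidates

**Corollary 4.1.** *Fix $\eta>0$. Draw uniform candidates until every pair is covered and at least $(1+\eta)d^2$ candidates have been drawn. For every $2\le k\le d/2$, whp the WSS program is then feasible, and the number of draws is at most $(1+\eta+o(1))T$.*

*Proof.* By Lemma 3.1, whp this stopping time equals $\max(m,T_{\rm cov})$. Apply Theorems 3.4 and 3.1. ∎

A basic solution of (1) has at most $\binom d2$ positive weights. One linear program therefore suffices to reach the communication cost of [1]. The two regimes are as follows.

| Support size | Privacy parameter | Candidates needed | Last obstruction |
|---|---|---|---|
| $k$ above $\sqrt{2\ln d}$ | $\epsilon$ below $\ln d-\frac12\ln(2\ln d)$ | $d^2$ | dimension |
| $k\ge2$ below $\sqrt{2\ln d}$ | $\epsilon$ above that level | $\frac{2d^2\ln d}{k(k-1)}$ | an uncovered pair |

For $k=1$ the mechanism is randomized response, and no program is needed.

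## 5 Conclusion

The threshold of WSS under uniform sampling is the larger of twice the number of constraints and the time needed to cover all pairs. The result is asymptotic, and no experiments are reported. It does not determine the success probability at exactly $d^2$ candidates when that is the threshold. It also does not cover the adaptive balancing heuristic of [1].

## A Proof of Theorem 3.1

For bounded $k$, Lemma 3.1 suffices. Let $k\to\infty$, and put $D'=\lceil(1-\eta/4)D\rceil$ and $\theta=k^{-1/2}$.

Let $S_n$ be the union of the supports of all designs on the first $n$ candidates. Let $r_n$ be the rank of $(v(B_j))_{j\in S_n}$, and let $\nu_n=|S_n|-r_n$ be its nullity. If $S_n\ne\emptyset$, averaging gives a design with support exactly $S_n$. Each weight is at most $\pi$, so $|S_n|\ge1/\pi$.

**Large rank.** By [7], the convex hull of $n$ i.i.d. absolutely continuous points in $\mathbb R^{D'}$ contains the origin with probability at most $\Pr(\mathrm{Bin}(n-1,\frac12)\ge D')$. Adding vanishing noise extends this bound to any distribution, for the event that the origin is an interior point.

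Fix a generic linear map to $\mathbb R^{D'}$. It is surjective on each of the finitely many subspaces of dimension at least $D'$ spanned by vectors $v(B)$. If $r_n\ge D'$, the origin is therefore interior to the image of the hull. Hence $\Pr(r_n\ge D')=o(1)$ for $n\le(1-\eta/2)d^2$.

**Subspaces have small probability.** Let $\dim W<D'$ and $\mathcal Z=\{B:v(B)\in W\}$. The space $W^\perp$ vanishes on $\mathcal Z$. In a fixed graded monomial order, its elements have at least $\eta D/4$ distinct leading monomials $x_e$.

Functions on $\mathcal Z$ are spanned by monomials of degree at most $k$. Reduce these monomials using $W^\perp$ and $x_i^2=x_i$. Only square-free monomials containing no leading pair remain. Thus $|\mathcal Z|$ is at most the number of cliques of size at most $k$ in a graph with at most $\binom{d'}2$ edges, where $d'=\lfloor(1-\eta/10)d\rfloor$.

By the Kruskal–Katona theorem, there are at most $\binom{d'}j\le(1-\eta/10)^j\binom dj$ cliques of size $j\ge k/2$. For $j<k/2$ we have $\binom dj\le Ce^{-ck}\binom dk$, because $\binom d{i-1}\le\frac35\binom di$ for $i\le3k/4$. It follows that
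$$\Pr(v(B)\in W)\le q:=Cke^{-ck}.$$

**Small rank.** Consider a set of $s\ge1/\pi$ indices in $[d^2]$ with rank below $D'$ and nullity above $\theta s$. More than $\theta s$ of its vectors lie in the span of their predecessors. The probability that such a set exists is at most
$$\sum_{s\ge1/\pi}\binom{d^2}s2^sq^{\theta s}\le\sum_{s\ge1}(2ek^2q^\theta)^s=o(1).$$
Let $\mathcal E_n$ be the event that $S_n\ne\emptyset$ and $\nu_n\le\theta|S_n|$. We have shown that $\Pr(T\le n)\le\Pr(\mathcal E_n)+o(1)$, uniformly for $n\le(1-\eta/2)d^2$.

The sequence $\nu_n$ is nondecreasing. It increases whenever $n\in S_n$, because a new dependency appears. Put $\Psi_n=\ln(\nu_n+\theta/\pi)$. On $\mathcal E_n\cap\{n\in S_n\}$, we have $\Psi_n-\Psi_{n-1}\ge1/(2\theta|S_n|)$. By exchangeability,
$$\mathbb E(\Psi_n-\Psi_{n-1})\ge\frac{\Pr(\mathcal E_n)}{2\theta n}.$$
Since $\Psi_{d^2}-\Psi_0\le\ln(1+k^2/\theta)$, we obtain $\sum_{n\le d^2}\Pr(\mathcal E_n)=O(\theta d^2\ln k)=o(d^2)$. Some $n\in[(1-\eta)d^2,(1-\eta/2)d^2]$ therefore has $\Pr(T\le n)=o(1)$. ∎

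## B Proofs for Flat Test Functions

### B.1 Quadratic Forms

Put $u(B)=v(B)/\sqrt D$. We claim that every symmetric $M$ satisfies
$$\mathrm{Var}(u^{\mathsf T}Mu)\le\frac Ck\cdot\frac{\|M\|_F^2}D.\tag{6}$$
Let $B'$ result from swapping a uniform point of $B$ with a uniform point outside it, and put $u'=u(B')$. This reversible chain has spectral gap $d/(k(d-k))$ [23]. Expand the difference of the two quadratic forms as $\langle u'-u,Mu\rangle+\langle u'-u,Mu'\rangle$. The variance is then at most $2k\,\mathbb E\langle u'-u,Mu\rangle^2$.

For sets at swap distance $j$, the inner product $\kappa(j)$ of their unit vectors is a convex combination of the first two spherical functions of the chain [23]:
$$1-\frac{dj}{k(d-k)},\qquad1-\frac{2(d-1)j}{k(d-k)}+\frac{(d-1)(d-2)j(j-1)}{k(k-1)(d-k)(d-k-1)}.$$
Fix $B$. The increments $u'-u$ of two disjoint swaps have inner product $\kappa(2)-2\kappa(1)+1=O(k^{-2})$. Each swap meets at most a fraction $2/k$ of all swaps, and those inner products are $O(1/k)$. The row sums of the Gram matrix give $\mathbb E[(u'-u)(u'-u)^{\mathsf T}\mid B]\preceq Ck^{-2}I$. Since $\mathbb E\|Mu\|^2=\|M\|_F^2/D$, (6) follows.

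### B.2 Replacing One Vector

Call a random unit vector in $\mathcal F_0$ *admissible* if its law is invariant under permutations of $[d]$, its second moment is $I/D$, and it satisfies (6). Examples are $u(B)$, its product with a random sign, and a uniform unit vector. Admissible vectors are centered, because permutations fix no nonzero element of $\mathcal F_0$.

Fix $L\ge1$. Take $O(D)$ independent admissible vectors $u_j$ and closed intervals $I_j\subset[0,L]$, possibly single points. Let $G$ be an independent standard Gaussian vector, and define
$$\Phi(x)=\tfrac12\min_{s_j\in I_j}\Big\|x+\sum_js_ju_j\Big\|^2 .$$

**Lemma B.1.** *Let $k\to\infty$, and let $u$ be a further independent admissible vector. Up to a uniform error $o(1)$, the quantity $\mathbb E\min_{s\in[0,L]}\Phi(G+su)$ does not depend on the law of $u$.*

*Proof.* The gradient $R=\nabla\Phi$ is the minimizing residual. It is 1-Lipschitz, and its Jacobian is symmetric with $0\preceq J\preceq I$ almost everywhere. Comparison with fixed $s_j$ gives $\mathbb E\|R(G)\|^2=O(D)$. For a fixed unit vector $u$ and $s\in[0,L]$, a change of measure and Cauchy–Schwarz give
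$$\mathbb E_G|h(G+su)|\le e^{L^2/2}\big(\mathbb E_Gh(G)^2\big)^{1/2}.\tag{7}$$

*Reduction to one coordinate.* The second-order Stein identity [24] states that
$$\mathbb E_G(\langle G,R\rangle-\operatorname{tr}J)^2=\mathbb E_G(\|R\|^2+\operatorname{tr}J^2).$$
The Gaussian Poincaré inequality gives $\mathrm{Var}_G\langle G,R\rangle\le\mathbb E_G\|R+JG\|^2$. Hence $\mathbb E\,\mathrm{Var}_G(\operatorname{tr}J)=O(D)$.

Put $\chi=\mathbb E_G\operatorname{tr}J/D\in[0,1]$. By (6) and (7), $\mathbb E|u^{\mathsf T}J(G+su)u-\chi|=o(1)$ uniformly in $s$. Taylor's formula with integral remainder now gives
$$\mathbb E\min_s\Phi(G+su)=\mathbb E\Phi(G)+\mathbb E\psi(\langle R(G),u\rangle)+o(1),\qquad\psi(y)=\min_{s\in[0,L]}\big(sy+\tfrac12\chi s^2\big).$$

*A martingale for the residual.* Invariance gives $\mathbb ER(G)=0$. Write $\bar R=\mathbb E_GR(G)=\sum_j\Delta_j$, where $\Delta_j$ is the martingale increment on revealing $u_j$. A superscript $(j)$ will mean that $u_j$ is omitted.

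We have $R(G)=R^{(j)}(G+su_j)$ for some random $s\in[0,L]$. Thus $\|\Delta_j\|\le2L$. For any $w$, (7) gives
$$|\langle w,\bar R-\bar R^{(j)}\rangle|\le\int_0^L\mathbb E_G|w^{\mathsf T}J^{(j)}(G+su_j)u_j|\,ds\le C\big(\mathbb E_G(w^{\mathsf T}J^{(j)}(G)u_j)^2\big)^{1/2}.$$
Squaring and averaging over $u_j$ shows that the conditional covariance $\Sigma_j$ of $\Delta_j$ satisfies $\Sigma_j\preceq CI/D$.

Realize $G$ as the endpoint $W_1$ of a Brownian motion. The Clark–Ocone formula gives $R(G)-\bar R=\int_0^1J_t\,dW_t$, where $J_t$ is a conditional mean of $J(G)$. Therefore
$$\Sigma:=\sum_j\Sigma_j+\int_0^1J_t^2\,dt\preceq CI .$$

*Conditional normality.* For bounded deterministic $w$,
$$\mathbb E\exp\big(\mathrm i\langle R(G),w\rangle+\tfrac12w^{\mathsf T}\Sigma w\big)=1+O\Big(D^{-1}+\sum_j\mathbb E|\langle\Delta_j,w\rangle|^3\Big).\tag{8}$$
Indeed, the Brownian factor has conditional mean one. Expand the remaining factors to second order and telescope; all partial products are bounded.

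For a unit vector $a$, (6) gives $\mathbb E\langle a,u\rangle^4=o(1/D)$, and hence $\mathbb E|\langle a,u\rangle|^3=o(1/D)$. Fix $\omega\in\mathbb R$. Average (8) over $w=\omega u$, and then over $w=\omega(u-\tilde u)$ with $\tilde u$ an independent copy of $u$. Both error terms are $o(1)$. With $\varsigma^2=\operatorname{tr}\Sigma/D$, (6) and isotropy show that $w^{\mathsf T}\Sigma w$ equals $\omega^2\varsigma^2$ and $2\omega^2\varsigma^2$ respectively, up to $o(1)$ in $L^2$.

Consequently, $Y=e^{\omega^2\varsigma^2/2}\,\mathbb E_ue^{\mathrm i\omega\langle R(G),u\rangle}$ satisfies $\mathbb EY\to1$ and $\mathbb E|Y|^2\to1$. So $Y\to1$ in $L^2$. The conditional characteristic function of $\langle R(G),u\rangle$ is thus asymptotically the same for every admissible $u$.

Finally, $\psi$ is $L$-Lipschitz, $\psi(0)=0$, and $\mathbb E\langle R(G),u\rangle^2=O(1)$. We may therefore cut off and mollify $\psi$ at arbitrarily small cost, uniformly in $\chi$. Fourier inversion and dominated convergence finish the proof. ∎

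### B.3 Proof of Theorem 3.2

If $m/D\to\infty$, then (2) bounds $\mathbb E\sup_{\|g\|_2\le1}(Pg_--P_mg_-)$ by $2\sqrt{(D+1)/m}\to0$, and we are done.

Otherwise $m=O(D)$, which forces $k\to\infty$. Put $m'=\lceil(2+\eta)D\rceil$ and $n=m-m'\ge\eta D$. Define $\Phi$ using $u_j=u(B_j)$ and $I_j=[0,L]$ for $j\le m'$, and using $u_j=\sigma_ju(B_j)$ and $I_j=\{1\}$ for $m'<j\le m$. We claim that $\mathbb E\Phi(G)=o(D)$ for a large constant $L$.

By $m'$ applications of Lemma B.1, we may replace the first $m'$ vectors by $g_j/\|g_j\|$, with $g_j$ standard Gaussian. Gordon's inequality [25] states that, for a compact $Q\subset\mathbb R^{m'}$ within the ball of radius $\rho$ and a standard Gaussian $\xi\in\mathbb R^{m'}$,
$$\mathbb E\min_{\|a\|=1}\max_{s\in Q}\sum_js_j\langle g_j,a\rangle\ge\mathbb E\max_{s\in Q}\langle s,\xi\rangle-\rho\sqrt D .$$
Take $Q=\{s\in[0,K]^{m'}:\|s\|\le\sqrt{m'/2}\}$. The vector with entries $\min((\xi_j)_+,K)$ lies in $Q$ whp. Its inner product with $\xi$ is $m'(\frac12-\varepsilon_K+o(1))$, where $\varepsilon_K\to0$ as $K\to\infty$. Since $m'/2\ge(1+\eta/2)D$, the right side is at least $cD$ for large $K$.

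By Gaussian concentration, whp $\sum_j\langle g_j,a\rangle_+\ge c'D$ for every unit $a$. Also, whp $\|g_j\|\le2\sqrt D$ for all $j$. The sum of the first $m'$ segments then contains the ball of radius $c'L\sqrt D/2$.

The squared norm of $G+\sum_{j>m'}u_j$ has mean and variance $O(D)$, and it bounds $2\Phi(G)$. For large $L$, it follows that $\Phi(G)=0$ whp and that $\mathbb E\Phi(G)=o(D)$. This proves the claim.

Return to the original vectors. For $g\in\mathcal F$ with $\|g\|_2\le1$, put $g_0=g-Pg$. Taking the inner product of the residual with $g_0$ and averaging over $G$ gives
$$\sum_{j>m'}\sigma_jg_0(B_j)-L\sum_{j\le m'}g_0(B_j)_-\le\sqrt D\;\mathbb E_G\|R(G)\|.$$
The right side has expectation $o(D)$. Apply (2) to the last $n$ candidates, conditionally on the first $m'$. The constant $Pg$ contributes at most $2/\sqrt n$, so
$$\mathbb E\sup_{\|g\|_2\le1}\Big[Pg_--\frac1n\sum_{j>m'}g(B_j)_--\frac{2L}n\sum_{j\le m'}g_0(B_j)_-\Big]=o(1).$$
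The supremum is nonnegative, and $(g_0)_-\le g_-+(Pg)_+$. Markov's inequality completes the proof. ∎

### B.4 Proof of Lemma 3.2

Let $\phi(S)=\sup_{\|g\|_2\le1}\sum_{j\in S}|g(B_j)|$. This is the largest norm of a signed sum of the vectors $1+v(B_j)$, $j\in S$. Each of them has squared norm $D+1\le m$.

Draw $Km$ candidates, for an integer $K$. By (2), for $t\ge0$,
$$\mathbb E\sup_{\|g\|_2\le1}\sum_{j\le Km}(|g(B_j)|-t)_+\le Km\min(1,1/t)+2m\sqrt K.\tag{9}$$
Greedily remove disjoint sets $S$ with $|S|\le\gamma m$ and $\phi(S)>\delta m$ until none remains. Suppose that $r$ sets are removed, with union $S^*$. Attaching a random sign to each set shows that $\phi([Km])\ge\sqrt r\,\delta m$.

Taking $t=0$ in (9) gives $\mathbb E\sqrt{|S^*|}\le3K\sqrt{\gamma m}/\delta$. Since $|S^*|\le Km$, also $\mathbb E|S^*|\le3K^{3/2}\sqrt\gamma\,m/\delta$. Taking $t=K$ gives $\mathbb E\phi(S^*)\le K\mathbb E|S^*|+3m\sqrt K$.

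Split the indices into $m$ fixed groups of size $K$, and choose one uniformly from each group. The chosen set $I$ indexes $m$ independent uniform candidates. Applying (2) to these choices gives
$$\mathbb E\phi(S^*\cap I)\le\frac{\mathbb E\phi(S^*)}K+2\sqrt m\;\mathbb E\sqrt{|S^*|}\le m\Big(\frac3{\sqrt K}+\frac{9K^{3/2}\sqrt\gamma}\delta\Big).$$
Choose $K$ and then $\gamma$ to make this at most $\delta m$. Every $S\subset I$ with $|S|\le\gamma m$ has $\phi(S)\le\delta m+\phi(S^*\cap I)$. Replacing $\delta$ by $\delta/2$ proves the lemma. ∎

## C Proofs for Spikes

### C.1 Proof of Lemma 3.3

Constants in this proof are absolute. Write
$$a_{ij}=A_{ij}+\frac{b_i+b_j}{k-1}+\frac{Pf}{\binom k2},\tag{10}$$
where $A$ is symmetric with zero diagonal and zero row sums, and $\sum b_i=0$. With $y_i=x_i-p$, we have $f=Pf+\sum b_iy_i+\sum_{i<j}A_{ij}y_iy_j$. For $X\subset[d]$, let $\|A_X\|$ and $\|b_X\|$ be the Euclidean norms of the restrictions to the pairs and the points of $X$.

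**Second moments.** For arbitrary coefficients,
$$\Big\|\sum\beta_iy_i\Big\|_2^2\le2p\sum\beta_i^2,\qquad\Big\|\sum_{i<j}\beta_{ij}y_iy_j\Big\|_2^2\le Cp^2\sum\beta_{ij}^2.\tag{11}$$
The first bound is immediate. For the second, note that $\mathbb Ey_1^2y_2^2\le4p^2$. The identity $\sum y_i=0$ successively gives $|\mathbb Ey_1^3y_2|\le p^2$, $|\mathbb Ey_1^2y_2y_3|\le Cp^2/d$ and $|\mathbb Ey_1y_2y_3y_4|\le Cp^2/d^2$. The Gram matrix thus has absolute row sums $O(p^2)$.

**A square function.** Choose distinct uniform points $i_1,i_1',\dots,i_k,i_k'$, and form $B$ by selecting $i_s$ or $i_s'$ according to a random sign. Then $f(B)$ has degree at most two in the signs. Its quadratic coefficients are
$$\tfrac14\big(A_{i_si_t}-A_{i_s'i_t}-A_{i_si_t'}+A_{i_s'i_t'}\big).$$
By Bonami's inequality, the $L^1$ and $L^2$ norms of a quadratic polynomial in signs are comparable. The coefficient vector therefore has expected norm $O(1)$.

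Condition on the unprimed points, and put $r_s=\sum_tA_{i_si_t}$. The bracket has conditional mean
$$A_{i_si_t}+\frac{r_s+r_t}{d-k}+\frac{\sum_lr_l}{(d-k)(d-k-1)}.$$
This is the image of $(A_{i_si_t})$ under the identity plus a positive semidefinite map. Jensen's inequality gives $\mathbb E\|A_B\|\le C$.

Let $X$ contain each point independently with probability $p$. Given $|X|=n$, compare $X$ with a uniform subset or superset of size $k$. This bounds the conditional mean of $\|A_X\|$ by $\max\{1,\frac{n(n-1)}{k(k-1)}\}\,\mathbb E\|A_B\|$. Hence $\mathbb E\|A_X\|\le C$.

Put $s_i=\mathbb E\|(A_{ij})_{j\in X}\|$. For a uniform subset $Q\subset[d]$, keep only the pairs between $X\cap Q$ and $X\setminus Q$. Jensen's inequality, applied first over $X\setminus Q$ and then over $Q$, gives $\mathbb E\|s_X\|\le4\mathbb E\|A_X\|\le C$.

**Splitting the pairs.** For $e=\{i,j\}$, we have $\mathbb E[\|A_X\|\mid e\subset X]\le C+|A_e|+s_i+s_j$. Expand $\mathbb E[\|A_X\|^2/(1+\|A_X\|)]\le C$ over pairs, and apply Jensen's inequality to each denominator. Doing the same for $s$, we obtain
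$$p^2\sum_{i<j}\frac{A_{ij}^2}{\max(1,|A_{ij}|,s_i,s_j)}\le C,\qquad p\sum_i\frac{s_i^2}{\max(1,s_i)}\le C.\tag{12}$$
Assign $\{i,j\}$ to $E_0$, $E_*$, $E_i$ or $E_j$ according to the first entry that attains its maximum. Let $c_e=A_e$ on $E_*$ and $c_e=0$ elsewhere. Define
$$\ell_i'=\sum_{j:\{i,j\}\in E_i}A_{ij}y_j,\qquad\tau_i^2=p\sum_{e\in E_i}A_e^2 .$$
By (12), $p^2\sum_{E_0}A_e^2\le C$ and $p^2\sum|c_e|\le C$. The set $E_i$ is empty unless $s_i>1$, so
$$p\sum\tau_i\le\Big(p\sum_{s_i>1}\tau_i^2/s_i\Big)^{1/2}\Big(p\sum_{s_i>1}s_i\Big)^{1/2}\le C .$$
By (11), $\|\ell_i'\|_2\le C\tau_i$. The same bound holds given $i\in B$, since that conditioning shifts the mean of each other $y_j$ by at most $1/(d-1)$.

These estimates give $\|\sum A_{ij}y_iy_j\|_1\le C$, and hence $\|\sum b_iy_i\|_1\le C$. The same argument in degree one now yields $\mathbb E\|b_B\|\le C$ and $p\sum b_i^2/\max(1,|b_i|)\le C$.

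**The decomposition.** Put $b_i^*=b_i\mathbf 1[|b_i|>1]$ and
$$\ell_i=\ell_i'+b_i^*-p\sum_jc_{ij},\qquad t_i=\tau_i+|b_i^*|+p\sum_j|c_{ij}|.$$
Then (a) holds. The remainder is
$$f_0=Pf+\sum_{E_0}A_{ij}y_iy_j+\sum(b_i-b_i^*)y_i-p\sum(\ell_i'+b_i^*)+p^2\sum c_e,$$
and $\|f_0\|_2\le C$ by (11).

For (b), substitute $x_i=y_i+p$ in the terms of height at most $H$. The quadratic coefficients satisfy $p^2\sum\beta_{ij}^2\le CH$. There is a linear part with $|\beta_i|\le t_i\mathbf 1[t_i\le H]$, so $p\sum\beta_i^2\le CH$. What remains is $p\sum_{t_i\le H}\ell_i'$ and a constant, both $O(1)$ in $L^2$. Now (11) gives (b).

Part (c) follows from (10) and $|b_i|\le1+t_i$. For (d), (10) gives $\pi\sum|a_e|\le k\,\mathbb E\|A_B\|+\sqrt k\,\mathbb E\|b_B\|+1$. ∎

### C.2 Proof of Lemma 3.4

By (2), applied to $\pm\varphi$, it suffices to prove $\mathbb E\sup_{h\in\mathcal S}\frac1m\sum\sigma_jh(B_j)\to0$.

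**Single values.** Let $v_i(B)$ represent evaluation at $B$ on the affine functions, with the inner product conditioned on $i\in B$. Then $\|v_i\|^2=d-1$ and $\mathbb E[x_iv_iv_i^{\mathsf T}]=pI$. Put $V_i=\sum_j\sigma_j\mathbf 1[i\in B_j]v_i(B_j)$. Expansion gives
$$\mathbb E\|V_i\|^2\le mpd,\qquad\mathrm{Var}\|V_i\|^2\le mpd^2+2m^2p^2d .$$
Since $mp\ge d$, we get $\mathbb E\max_i\|V_i\|^2\le3mpd$. As $p\sum t_i\le C_0$, the terms $x_i\ell_i$ contribute $O(\sqrt{d/(mp)})=O(\sqrt{k/\mu})=o(1)$.

**Pairs.** Fix $\delta\in(0,1)$ and put $Y_e=\big(|\sum_j\sigma_jx_e(B_j)|/\mu-\delta\big)_+$. The pair terms contribute at most $C_0\delta+\pi\sum|c_e|Y_e$. Bernstein's inequality and Cauchy–Schwarz give $\mathbb EY_e\le2e^{-\delta^2\mu/6}$. If $k>\lambda$, then $\sum_e\mathbb EY_e\to0$, which suffices.

If $k\le\lambda$, the cap in the definition of $\mathcal S$ gives
$$\pi\sum|c_e|Y_e\le e^{\sqrt\lambda}(k+C_0)\,p\max_i\sum_lY_{il}.$$
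Removing $B_j$ changes $\sum_lY_{il}$ by at most $\mathbf 1[i\in B_j]$. Its Doob martingale therefore has increments at most $2$ and total conditional variance at most $mp=d^{1+o(1)}$. Freedman's inequality yields
$$\mathbb E\max_i\sum_lY_{il}\le2d^{1-\delta^2/6}+O(d^{2/3}).$$
The prefactor is $d^{-1+o(1)}$, so this contribution also vanishes. Letting $\delta\to0$ proves the lemma. ∎

### C.3 Proof of Lemma 3.5

Since $k\le\lambda$, we have $mp^2\le5\lambda^2$ for large $d$.

**(a)** Fix $F$ with $s\ge1$ edges, and put $q=p^2s\le\lambda^{-18}$. Let $\nu$ and $\Delta$ be the matching number and the maximum degree of $F$ restricted to $B$. If $\nu\ge2$, then $N_F\le2\nu k$. If $\nu=1$, the restriction is a star or a triangle. In all cases,
$$(N_F-1)_+\le4k(\nu-1)_++2(\Delta-1)_+ .$$
Counting matchings and stars gives $\Pr(\nu\ge r)\le q^r$ and $\Pr(\Delta\ge r)\le2q\lambda^{-19(r-1)}$. Hence
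$$\mathbb E\,q^{-(\nu-1)_+/2}\le1+2q^{3/2}\le1+\frac sm,\qquad\mathbb E\,\lambda^{(\Delta-1)_+}\le1+4q\lambda^{-18}\le1+\frac sm .$$
By Markov's inequality,
$$\Pr\Big(\sum_j(\nu_j-1)_+\ge10s\Big)\le e^sq^{5s},\qquad\Pr\Big(\sum_j(\Delta_j-1)_+\ge\frac{3s\lambda}{\ln\lambda}\Big)\le e^sd^{-3s}.$$
There are at most $\min\{(ek^2/q)^s,d^{2s}\}$ graphs with $s$ edges, so both union bounds sum to $o(1)$. The resulting bound is $(40k+6\lambda/\ln\lambda)s=o(\mu)s$.

**(b)** The case $U=\emptyset$ is trivial. Otherwise put $\beta=|U|/d\le\lambda^{-20}$ and $s=|F|+|U|^2$. The count is binomial with mean at most $m|F||U|p^3\le\sqrt\beta\,s$. It reaches $10s$ with probability at most $\beta^{5s}$.

For given $|U|$ and $|F|$, the number of choices of $(U,F)$ is at most
$$(e/\beta)^{|U|}\,\beta^{-2|F|}(1+\beta^2)^{d^2}\le\beta^{-4s}.$$
The total failure probability is at most $\sum_{s\ge1}s\lambda^{-20s}=o(1)$. ∎
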